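# A Metropolis trust region method that finds the global minimizer of generic objectives without random search directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Metropolis tests have been added to trust region methods in the hope of escaping local minimizers, but the theory of these methods stops at stationarity. We prove global optimality for a variant that moves only along the exact negative gradient. Its trial radii are prescribed and sweep $(0,\infty)$, its Metropolis test is applied to the model error, and a rejected step is shortened until it barely passes the test. The objective is assumed to be coercive and $C^3$, with a Lipschitz gradient that stays away from zero at infinity, and to satisfy an explicit open and dense condition at its stationary points. For regularly decreasing temperatures $T_k=o(\ln^{-2}k)$, the iterates converge almost surely to the global minimizer from every starting point if and only if $\sum_k\sqrt{T_k}=\infty$. This criterion involves neither the dimension nor the barrier heights. The error in the objective is then almost surely $O(T_k\ln k)$, which can be $o(k^{-2})$. The results are asymptotic and do not bound the time needed to find the global basin.

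**Keywords:** global optimization; trust region method; line search; Metropolis criterion; cooling schedule

**Mathematics Subject Classification:** 60J05, 65K05, 90C26, 90C30

## 1. Introduction

Trust region and line search methods are the standard tools for minimizing a smooth function, and they can be combined by searching along a rejected trial step [19]. Their global convergence theorems say that the gradient becomes small from any starting point. When the objective has several local minimizers, these theorems do not say which one is found.

Nonmonotone techniques [12, 13, 21] allow the objective to increase, partly to improve the chance of reaching a global minimizer. Several authors have pursued this aim with the Metropolis criterion of simulated annealing. Babaie-Kafaki and Rezaee [5] and Li, Dong and Peng [18] used it in trust region methods. Zhang, He, Yuan and Cao [22] combined it with a nonmonotone reference value and a line search, with the stated purpose of escaping local minima. Grapiglia and Sachs [11] and Aminifard and Grapiglia [3] designed line searches that imitate it. The guarantees in this line of work concern stationarity.

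Global optimality is known for annealing methods of a different kind. Classical annealing uses random neighbors or additive noise, with logarithmic cooling [10, 14]. Proposals that cover the whole domain permit arbitrary cooling [6, 20]. More recent work uses state-dependent noise, randomized Newton iterations or restarted diffusions [9, 16, 17]. All of these methods explore by choosing at random where to move.

In [22], by contrast, the model determines the direction, and the only randomness is one number per iteration in the acceptance test. Can such a number make a method explore $\mathbb R^n$? There is reason to doubt it, even if long trial steps are allowed. On quadratics, the directions of exact steepest descent collapse onto a plane [1], and normalized gradient steps align with a single eigenvector [4]. We show that the answer is nevertheless positive for generic objectives.

**A sharp cooling criterion:** Under Assumptions 3.1–3.4 (a smooth, coercive, generic objective, regular cooling and sweeping trial radii), the basic form of Algorithm 2.1 converges almost surely to the global minimizer from every starting point if and only if $\sum_k\sqrt{T_k}=\infty$. The same condition is already needed to guarantee stationarity. To our knowledge, this is the first global optimality theorem for a Metropolis method in arbitrary dimension whose trial points all lie on exact steepest descent rays.

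**A mechanism for exploration:** Near a local minimizer, the iterates oscillate with amplitude $\sqrt{T_k}$ along the top eigenvector of the Hessian. Third derivatives keep all the other coordinates at size $T_k$. With probability of order $\sqrt{T_k}$, one step reduces the large coordinate to size $T_k$ as well, and the next gradient can then point anywhere. Only one coordinate has to be cancelled, so the exponent $1/2$ does not depend on $n$.

**Compatibility with quadratic models:** The sufficiency result and the asymptotic error bound $O(T_k\ln k)$ remain valid if arbitrary steps are taken whenever they gain a further $\sqrt{T_k}$. Quasi-Newton trust region steps can be added in this way, with no assumption on their matrices.

Our algorithm differs from that of [22], which is trapped near every nondegenerate local minimizer (Proposition 4.1). We do not claim that it is faster than methods with random directions.

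The analysis borrows several ideas. Alignment with the top eigenvector and the influence of third derivatives appear in [4]. Expected logarithms of random step factors are used in [2]. The use of empirical measures and growth rates comes from stochastic persistence theory [7], and Lemma 3.8 is related to the theory of stationary affine recursions [8].

Section 2 describes the algorithm, and Section 3 proves convergence to the global minimizer. Section 4 shows that the cooling condition is necessary and gives two further negative results. Section 5 concludes.

## 2. The Metropolis trust region method

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{2.1}$$
and write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A trust region method obtains its trial step $d_k$ from
$$\min_d\ m_k(d)=g_k^Td+\tfrac12d^TB_kd,\qquad\text{s.t. }\|d\|\le\Delta_k,\tag{2.2}$$
and compares the actual reduction $Ared=f_k-f(x_k+d_k)$ with the predicted reduction $Pred=-m_k(d_k)$.

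In [22], $Ared$ is measured from a reference value $R_k$ instead of $f_k$. With $r_k=Ared/Pred$, the step is accepted when $\min\{1,\exp(-(\tau-r_k)/T_k)\}\ge l_k$, where $l_k$ is random. Equivalently,
$$\tau\,Pred-Ared\le Pred\cdot T_k\ln(1/l_k).$$
The tolerance on the right vanishes with $Pred$, which is exactly what happens near a local minimizer. We therefore remove the factor $Pred$ from the right side. We also take $\tau=1$, $R_k=f_k$ and $B_k=0$.

Let $u_k=g_k/\|g_k\|$, and let $u_k$ be a fixed unit vector if $g_k=0$. Then $-\Delta_ku_k$ solves (2.2). For the step $-\alpha u_k$, the model error $Pred-Ared$ and the acceptance probability are
$$e_k(\alpha)=f(x_k-\alpha u_k)-f_k+\alpha\|g_k\|,\qquad p_k(\alpha)=\min\{1,\exp(-e_k(\alpha)/T_k)\}.$$
A rejection is followed by a line search that uses the same random number.

**Algorithm 2.1.**

**Step 0.** Choose $x_0\in\mathbb R^n$ and deterministic sequences $T_k\in(0,1]$ and $\Delta_k>0$. Set $k:=0$.

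**Step 1.** Compute $g_k$ and $u_k$.

**Step 2.** Draw $l_k$ uniformly from $(0,1)$, independently of the past. Set $\eta_k=T_k\ln(1/l_k)$.

**Step 3.** If $p_k(\Delta_k)\ge l_k$, that is, if $e_k(\Delta_k)\le\eta_k$, set $\alpha_k=\Delta_k$. Otherwise, find $\alpha_k\in(0,\Delta_k)$ such that
$$\frac{\eta_k}{1+T_k}\le e_k(\alpha_k)\le\eta_k.\tag{2.3}$$
Set $x_{k+1}=x_k-\alpha_ku_k$.

**Step 4 (optional).** Compute any further point $\tilde x$, for example from (2.2) with a quasi-Newton matrix and a radius of its own. If $f(\tilde x)\le f(x_{k+1})-\sqrt{T_k}$, replace $x_{k+1}$ by $\tilde x$.

**Step 5.** Set $k:=k+1$ and go to Step 1.

**Remark 2.1.** The *basic algorithm* omits Step 4. Steps 3 and 4 may use any measurable deterministic rules. When the trial step is rejected, $e_k(0)=0$ and $e_k(\Delta_k)>\eta_k$, so bisection finds a solution of (2.3) in finitely many evaluations. No global search along the ray is required.

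## 3. Convergence analysis

We make the following assumptions.

**Assumption 3.1.** *The function $f$ is $C^3$, $\nabla f$ is $L$-Lipschitz, $f(x)\to\infty$ as $\|x\|\to\infty$, and $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$.*

**Assumption 3.2.** *Distinct stationary points have distinct values. At each stationary point $x^*$, the Hessian has simple nonzero eigenvalues $\lambda_1<\dots<\lambda_n$, and its unit eigenvectors $v_1,\dots,v_n$ satisfy*
$$b_{ij}:=\tfrac12D^3f(x^*)[v_i,v_j,v_j]\ne0\qquad(i\ne j).$$

**Assumption 3.3.** *The sequence $T_k$ is nonincreasing, $T_k/T_{k+1}=1+O(1/k)$, $T_k\ln^2k\to0$, and $\Delta_k\ge T_k^{1/4}$.*

**Assumption 3.4.** *For each nonempty open interval $J\subset(0,\infty)$, the set $\{k:\Delta_k\in J\}$ has positive lower density.*

**Remark 3.1.** Assumptions 3.1 and 3.2 imply that there are finitely many stationary points and one global minimizer. Among functions satisfying Assumption 3.1, Assumption 3.2 is open and dense for the uniform $C^3$ distance. Openness follows from the implicit function theorem. For density, add a small linear function, cut off outside a large ball, to make all stationary points nondegenerate by Sard's theorem. Then add small cubic polynomials without linear terms, cut off near each stationary point.

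Assumptions 3.3 and 3.4 hold, for example, with $T_k=(k+1)^{-2}$ and $\Delta_k=T_k^{1/4}+|\tan k|$, because the integers are equidistributed modulo $\pi$.

Throughout this section, Assumptions 3.1–3.3 hold and
$$\sum_kh_k=\infty,\qquad\text{where } h_k:=\sqrt{T_k}.\tag{3.1}$$
Since $h_k$ is nonincreasing, summation by parts shows that its sum over any set of positive lower density also diverges. The variables $E_k=\ln(1/l_k)$ are independent and standard exponential. By the Borel–Cantelli lemma and the law of large numbers, almost surely
$$E_k\le2\ln k\ \text{ for large }k,\qquad\eta_k=o(h_k),\qquad\sum_k\sqrt{\eta_k}=\infty.\tag{3.2}$$

Let $\mathcal F_k=\sigma(l_0,\dots,l_{k-1})$. We use two standard results [15].

- *Martingale law of large numbers.* If $Z_k$ is $\mathcal F_{k+1}$-measurable and $\sup_k\mathbb EZ_k^2<\infty$, then $M^{-1}\sum_{k<M}(Z_k-\mathbb E[Z_k|\mathcal F_k])\to0$ almost surely.
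- *Conditional Borel–Cantelli lemma.* Events $C_k\in\mathcal F_{k+1}$ occur infinitely often almost surely on the event $\{\sum_k\mathbb P(C_k|\mathcal F_k)=\infty\}$.

The letters $c$ and $C$ denote positive deterministic constants that may change from line to line. The meaning of "large $k$" may depend on the sample path.

**Lemma 3.1.** *Almost surely, for large $k$, we have $\alpha_k\ge\sqrt{\eta_k/L}$, $f_{k+1}\le f(x_k-\alpha_ku_k)\le f_k+\eta_k$, and*
$$f_{k+1}\le f_k-\tfrac12\alpha_k\|g_k\|\qquad\text{if }\|g_k\|^2\ge2L\eta_k.\tag{3.3}$$
*Moreover, $f_k$ converges to the value of $f$ at a stationary point.*

*Proof.* We have $|e_k'(\alpha)|\le L|\alpha|$, so $|e_k(\alpha)|\le L\alpha^2/2$. If (2.3) holds, then $L\alpha_k^2\ge\eta_k$. Otherwise $\alpha_k^2=\Delta_k^2\ge h_k$, and the same bound follows from (3.2). In both cases,
$$e_k(\alpha_k)\le\min\{\eta_k,L\alpha_k^2/2\}\le\alpha_k\sqrt{L\eta_k/2}.$$
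This gives both bounds on $f_{k+1}$.

For large $k$, an increase of $f$ therefore requires $\|g_k\|^2<2L\eta_k$. In that case $f_k$ and $f_{k+1}$ are within $o(1)$ of a stationary value. Hence $\{f_k\}$ is bounded and crosses each nonstationary level upward only finitely often, so it converges. If the limit were not a stationary value, $\|g_k\|$ would eventually be bounded away from zero. Then (3.2) and (3.3) would give $f_k\to-\infty$. □

Fix a stationary point $x^*$ for which the event $\Omega^*=\{f_k\to f(x^*)\}$ has positive probability. In the remaining lemmas, statements about the iterates hold almost surely on $\Omega^*$. Choose coordinates and add a constant to $f$ so that
$$x^*=0,\qquad f(0)=0,\qquad A:=\nabla^2f(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_n).$$
Let $H$ be the span of the eigenvectors with $\lambda_i>0$, and put
$$z_k=x_k/h_k,\qquad w_k=x_k/T_k,\qquad a_k=\alpha_k/h_k.$$
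A second subscript denotes a coordinate. We call a sequence $\xi_k$ *tame* if $\limsup_M M^{-1}\sum_{k<M}\xi_k^2<\infty$. Sums and shifts of tame sequences are tame. By nondegeneracy and compactness,
$$\|\nabla f(x)\|^2\ge c|f(x)|\qquad\text{whenever }|f(x)|\text{ is small enough}.\tag{3.4}$$

**Lemma 3.2.** *Let $Y_k=\sqrt{\max\{f_k,0\}}$. Then $Y_k=O(h_k\sqrt{\ln k})$, and $Y_k/h_k$ is tame.*

*Proof.* Let $k$ be large. If $\|g_k\|^2<2L\eta_k$, then (3.4) gives $f_{k+1}\le C\eta_k$. Otherwise, (3.3) and (3.4) give $f_{k+1}\le f_k-c\sqrt{\eta_k}\,Y_k$. Thus, from some index $K$ on,
$$Y_{k+1}\le\max\{Y_k-c\sqrt{\eta_k},\ C\sqrt{\eta_k}\}.$$
We iterate this inequality. The term containing $Y_K$ becomes negative by (3.2), so for large $k$,
$$Y_k\le\max_{K\le m<k}\Big(C\sqrt{\eta_m}-c\sum_{m<j<k}\sqrt{\eta_j}\Big).$$
Assumption 3.3 gives $h_m\le Ch_{2m}$, and the law of large numbers gives $\sum_{m<j\le2m}\sqrt{E_j}\ge m/2$ for large $m$. If $K$ is large enough, the terms with $k>2m$ are therefore negative. Consequently,
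$$\frac{Y_k}{h_k}\le\max_{k/2\le m<k}\Big(C\sqrt{E_m}-c\sum_{m<j<k}\sqrt{E_j}\Big).$$
With (3.2), this proves the first claim.

Extend $E_j$ to an independent sequence indexed by $\mathbb Z$, and let $S_k$ be the supremum of the last bracket over all $m<k$. The sequence $S_k$ is nonnegative and stationary, and
$$\mathbb Ee^{S_k}\le\mathbb Ee^{C\sqrt{E_0}}\sum_{r\ge0}\big(\mathbb Ee^{-c\sqrt{E_0}}\big)^r<\infty.$$
By the ergodic theorem, $S_k$ is tame. □

**Lemma 3.3.** *Step 4 makes only finitely many replacements, $x_k\to0$, and the trial radius is rejected for all large $k$. Moreover, $\operatorname{dist}(z_k,H)\to0$, and $\|z_k\|$ and $a_k$ are tame.*

*Proof.* By Lemma 3.2 and (3.2), a replacement at a large index $k$ gives $f_{k+1}\le-h_k/2$. If $m>k$ and $f_m\le-h_k/2$, then (3.4) gives $\|g_m\|^2\ge ch_k\ge2L\eta_m$, so $f_{m+1}\le f_m$. This contradicts $f_m\to0$. Hence there are finitely many replacements.

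Suppose that $\|x_k\|\ge2\delta$ infinitely often. For large $m$, the inequality $\|x_m\|\ge\delta$ implies $\|g_m\|\ge c_\delta>0$. Also $\sum_m\alpha_m=\infty$. After each such $k$, the algorithm therefore takes consecutive steps of total length at least $\delta$ from points where $\|g_m\|\ge c_\delta$. By (3.3), $f$ drops by at least $c_\delta\delta/2$ each time, contradicting the convergence of $f_k$. Thus $x_k\to0$.

Let $x^-$ denote the component of $x$ orthogonal to $H$, and let $\rho_k=\max_{m\ge k}\|x_m\|$. For large $k$ with $x_k\ne0$, put $t_k=\alpha_k/\|g_k\|$. Since $g_k=Ax_k+O(\|x_k\|^2)$,
$$\|x_{k+1}^-\|\ge\|x_k^-\|+t_k\big(c\|x_k^-\|-C\|x_k\|^2\big).$$
If $c\|x_k^-\|>C\rho_k^2$, induction shows that $\|x_m^-\|\ge\|x_k^-\|>0$ for all $m\ge k$, which is impossible. Hence $\|x_k^-\|\le C\rho_k^2$.

Taylor's formula gives $\|x\|^2\le C(\max\{f(x),0\}+\|x^-\|^2)$ near $0$, so $\|x_k\|\le C(Y_k+\rho_k^2)$. Taking the maximum over later indices and using $\rho_k\to0$, we obtain
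$$\rho_k^2\le C\sup_{m\ge k}Y_m^2\le Ch_k\sup_{m\ge k}h_m\ln m=o(h_k).$$
Thus $x_k^-=o(h_k)$ and $\|z_k\|\le CY_k/h_k+o(1)$. Also $a_k\le\|z_k\|+\|z_{k+1}\|$. Finally, $\alpha_k\le2\rho_k=o(T_k^{1/4})$, so $\alpha_k<\Delta_k$ for large $k$. □

The next lemma shows that very accurate cancellations are rare.

**Lemma 3.4.** *For each $i$, the following sequences are tame:*
$$N_k=\ln^+\frac1{\max\{\|z_k\|,h_k\}},\qquad D_{k,i}=\ln\frac{1+|w_{k+1,i}|}{1+|w_{k,i}|}.$$

*Proof.* Let $\alpha_k^*$ be any real $\mathcal F_k$-measurable variable. Put
$$\delta_k=|\alpha_k-\alpha_k^*|/h_k,\qquad E_k^*=e_k(\alpha_k^*)/T_k,\qquad\Lambda_k=\ln^+\frac1{\max\{\delta_k,T_k\}}.$$
If $k$ is large and $\delta_k\le1$, then (2.3) and $|e_k'(\alpha)|\le L|\alpha|$ give
$$|E_k-E_k^*|\le L(a_k+1)\delta_k+T_kE_k.$$
Hence, for all large $k$,
$$\Lambda_k\le\ln^+\big(L(a_k+1)+E_k\big)+\ln^+\frac1{|E_k-E_k^*|}.$$
The first term is tame. The second has uniformly bounded conditional fourth moments, because $E_k$ is independent of $\mathcal F_k$ and has density at most one. It is tame by the martingale law of large numbers. Thus $\Lambda_k$ is tame.

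First take $\alpha_k^*=u_k^Tx_k$. For large $k$, we have $\delta_k=|u_k^Tx_{k+1}|/h_k\le\|z_{k+1}\|$ and $T_k\le h_{k+1}$. Hence $N_{k+1}\le\Lambda_k$, and $N_k$ is tame.

For large $k$ with $x_k\ne0$, we have $|u_{k,i}|\le C(|x_{k,i}|+\|x_k\|^2)/\|x_k\|$. Together with $|u_{k,i}|\le1$, this gives
$$\frac{|u_{k,i}|}{h_k}\le\frac{C(1+|w_{k,i}|)(1+\|z_k\|^2)}{\max\{\|z_k\|,h_k\}}.$$
Since $w_{k+1,i}=(T_k/T_{k+1})(w_{k,i}-a_ku_{k,i}/h_k)$, it follows that
$$D_{k,i}\le C+\ln(1+a_k)+\ln(1+\|z_k\|^2)+N_k.$$

For the lower bound, note that $D_{k,i}\ge0$ if $x_{k,i}u_{k,i}=0$, and set $\alpha_k^*=0$ in that case. Otherwise take $\alpha_k^*=x_{k,i}/u_{k,i}$. Then
$$|x_{k+1,i}|\ge|x_{k,i}|\,\frac{\delta_k}{a_k+\delta_k},$$
so $-D_{k,i}\le\ln(1+a_k/\delta_k)$. We also have $-D_{k,i}\le\ln(1+\|z_k\|/h_k)$. Using the first bound when $\delta_k\ge T_k$ and the second otherwise, we obtain
$$-D_{k,i}\le\Lambda_k+\ln(1+a_k)+\ln(1+\|z_k\|).$$
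Both bounds on $D_{k,i}$ are tame. □

We now identify the limiting dynamics. Let $q(z)=\frac12D^3f(0)[\,\cdot\,,z,z]$. For large $k$ with $x_k\neq0$,
$$w_{k+1}=\frac{T_k}{T_{k+1}}\Big[(I-t_kA)w_k-t_kq(z_k)+t_k\,o(\|z_k\|^2)\Big].\tag{3.5}$$
Let $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification, and regard $X_k=(z_k,w_k)$ as a point of $\mathbb R^n\times\widehat{\mathbb R}^n$. On $\mathcal X=(H\setminus\{0\})\times\widehat{\mathbb R}^n$, define a Markov kernel $P$ by
$$t=\sqrt{\frac{2E}{z^TA^3z}},\qquad z'=(I-tA)z,\qquad w_i'=(1-t\lambda_i)w_i-tq_i(z).\tag{3.6}$$
Here $E$ is standard exponential, and $w_i'=\infty$ if $w_i=\infty$. For a deterministic set $\mathcal K\subset\mathbb N=\{0,1,\dots\}$, put
$$\nu_M^{\mathcal K}=\frac1M\sum_{k\in\mathcal K,\ k<M}\delta_{X_k},$$
where $\delta_X$ is the unit mass at $X$.

**Lemma 3.5.** *The measures $\nu_M^{\mathcal K}$ are tight. If they converge weakly to $\nu$ along a subsequence, then $\nu$ is concentrated on $\mathcal X$, and $\nu_M^{\mathcal K+1}\to\nu P$ along that subsequence. If $\mathcal K=\mathbb N$, then $\nu P=\nu$ and*
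$$\int_{\{w_i=\infty\}}\mathbb E\ln|1-t\lambda_i|\,d\nu=0\qquad(i=1,\dots,n).\tag{3.7}$$

*Proof.* Tightness and concentration on $\{z\in H\}$ follow from Lemma 3.3. Since $N_k$ is tame, the indices with $\|z_k\|<\delta$ have upper density $O(1/\ln^2\delta)$ as $\delta\to0$. Hence $\nu$ is concentrated on $\mathcal X$. In particular, $H\ne\{0\}$.

Apply the martingale law of large numbers to a countable convergence-determining family of bounded continuous functions of $(X_k,E_k)$. It shows that, along any subsequence as in the statement, the empirical measures of these pairs over $\mathcal K$ converge to $\nu\otimes\mathrm{Exp}(1)$.

Call $(X,E)\in\mathcal X\times(0,\infty)$ regular if $t\lambda_i\ne1$ for all $i$. Almost every pair is regular. Suppose that $(X_k,E_k)$ tends to a regular pair along some sequence of indices tending to infinity. Then $u_k\to Az/\|Az\|$ and
$$e_k(\alpha_k)=\tfrac12\alpha_k^2\big(u_k^TAu_k+o(1)\big),$$
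so (2.3) gives $t_k\to t$. By (3.5), $X_{k+1}\to(z',w')$ and $D_{k,i}\to D_i$, where
$$D_i=\begin{cases}\ln|1-t\lambda_i|,&w_i=\infty,\\ \ln(1+|w_i'|)-\ln(1+|w_i|),&w_i\neq\infty.\end{cases}$$
By the extended continuous mapping theorem, the empirical measures of $X_{k+1}$ and $D_{k,i}$ converge to the corresponding images of $\nu\otimes\mathrm{Exp}(1)$. This proves $\nu_M^{\mathcal K+1}\to\nu P$.

Now let $\mathcal K=\mathbb N$. Then $\nu P=\nu$. Assumption 3.3 gives $\ln(1/T_M)=O(\ln M)$, so the telescoping averages $M^{-1}\sum_{k<M}D_{k,i}$ tend to zero. Tameness gives uniform integrability. Hence $D_i$ is integrable and has mean zero.

On $\{w_i\ne\infty\}=\{w_i'\ne\infty\}$, the variable $D_i$ is an integrable difference of two identically distributed nonnegative variables. Truncating both and applying dominated convergence shows that its integral over this set is zero. What remains is (3.7). □

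The next two lemmas concern only the $z$-component of the chain (3.6). For $\lambda_j>0$, the $j$th axis is invariant. Writing $z=sv_j$, the chain on it is
$$s'=s-\operatorname{sign}(s)\sqrt{2E/\lambda_j}.\tag{3.8}$$
Its modulus is the classical chain of absolute differences.

**Lemma 3.6.** *The chain (3.8) has the unique stationary law $\pi_j=N(0,1/\lambda_j)$, which is ergodic. Under this law, $\mathbb E\ln|1-t\lambda_i|=U(\lambda_i/\lambda_j)$, where $U(a)>0$ for $a<0$ and*
$$U(a)=\frac a{\sqrt{1+a^2}}\Big(\operatorname{arsinh}a-\operatorname{arsinh}\frac1a\Big)\qquad(a>0).$$
*In particular, $U<0$ on $(0,1)$, $U(1)=0$, and $U>0$ on $(1,\infty)$.*

*Proof.* By scaling, take $\lambda_j=1$. The step length $\sqrt{2E}$ has survival function $F(y)=e^{-y^2/2}$. For $y>0$,
$$-\int_0^\infty\big[F(s)F'(s+y)+F(s+y)F'(s)\big]\,ds=F(y).$$
Thus the density proportional to $F$ is stationary for $|s|$. By symmetry, $\pi_j$ is stationary for $s$. The two-step transition density is positive almost everywhere, which gives uniqueness and ergodicity.

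In the stationary state, $\omega=t\lambda_j$ satisfies
$$\mathbb P(\omega>y)=\mathbb Ee^{-y^2s^2/2}=(1+y^2)^{-1/2}.$$
Hence $U(a)=\mathbb E\ln|1-a\omega|$ is finite, and it is positive for $a<0$. For $a>0$ and $b=1/a$, integration by parts gives
$$U(a)=\mathrm{p.v.}\!\int_0^\infty\frac{dy}{(y-b)\sqrt{1+y^2}}
=\frac1{\sqrt{1+b^2}}\left[\ln\frac{|y-b|}{1+by+\sqrt{(1+b^2)(1+y^2)}}\right]_0^\infty.$$
The logarithm tends to $-\operatorname{arsinh}b$ at infinity and equals $-\operatorname{arsinh}a$ at zero. □

**Lemma 3.7.** *Every stationary law of the $z$-chain on $H\setminus\{0\}$ is a mixture of the laws $\pi_j$ on the axes with $\lambda_j>0$.*

*Proof.* In this proof, $z_k$ and $t_k$ refer to the chain (3.6). The largest index $j$ of a nonzero coordinate is almost surely constant in time, so we may condition on it. The $j$th coordinate has an absolutely continuous law after one step, and hence also in the stationary state.

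Under the law $\mathbb P_z$ of the chain started at $z$, the conditional density of $t_k$ is
$$\sigma_kt\,e^{-\sigma_kt^2/2},\qquad\sigma_k=\sum_i\lambda_i^3z_{k,i}^2.$$
Define a second law $\mathbb Q_z$ by keeping the update $z_{k+1}=(I-t_kA)z_k$ and replacing $\sigma_k$ with $\sigma_k^0=\lambda_j^3z_{k,j}^2\le\sigma_k$. The ratio of the two conditional densities is at least $\exp(-t^2(\sigma_k-\sigma_k^0)/2)$. Therefore
$$\mathbb P_z(B)\ge\int_Be^{-\Sigma}\,d\mathbb Q_z,\qquad\Sigma=\frac12\sum_{k\ge0}t_k^2(\sigma_k-\sigma_k^0).\tag{3.9}$$
This holds first for events $B$ determined by finitely many steps, and then for all events by the monotone class theorem.

Under $\mathbb Q_z$, the $j$th coordinate follows (3.8) exactly. For Lebesgue-almost every initial value of this coordinate, the ergodic theorem gives $\ln^+t_k=o(k)$ and
$$\frac1k\sum_{m<k}\ln|1-t_m\lambda_i|\to U(\lambda_i/\lambda_j)<0\qquad(0<\lambda_i<\lambda_j).$$
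Thus all other coordinates decay exponentially and $\Sigma<\infty$, $\mathbb Q_z$-almost surely. By (3.9), all other coordinates tend to zero with positive $\mathbb P_z$-probability.

On the other hand, the Poincaré recurrence theorem shows that, in a stationary chain, a coordinate that starts at a nonzero value almost surely does not tend to zero. The stationary law is therefore concentrated on the $j$th axis, and Lemma 3.6 identifies it. □

The third derivatives enter at this point. Let
$$\mathcal A=\{(z,w)\in\mathcal X:\ z\text{ lies on the }n\text{th axis and }w_1,\dots,w_{n-1}\text{ are finite}\}.$$

**Lemma 3.8.** *The point $x^*$ is a local minimizer, and every weak limit $\nu$ of $\nu_M^{\mathbb N}$ is concentrated on $\mathcal A$.*

*Proof.* By Lemmas 3.5 and 3.7, $z$ lies on an axis $\nu$-almost surely. The events "$z$ lies on the $j$th axis" and "$w_i=\infty$" are invariant, as are their complements. Conditioning on them therefore preserves stationarity. Let $\mu_{ij}$ be the $\nu$-measure of their intersection. By Lemma 3.6, (3.7) becomes
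$$\sum_{j:\lambda_j>0}\mu_{ij}\,U(\lambda_i/\lambda_j)=0.\tag{3.10}$$

We claim that $w_i=\infty$ almost surely on the $j$th axis whenever $U(\lambda_i/\lambda_j)>0$. Otherwise, conditioning gives a stationary law for the real-valued chain
$$s'=(1-t\lambda_j)s,\qquad y'=(1-t\lambda_i)y-tb_{ij}s^2.$$
Draw $s$ from $\pi_j$, and draw $y$ and $\tilde y$ independently from the stationary conditional law given $s$. Drive both copies with the same exponential variables. Each copy is stationary, so their differences form a tight family. After $k$ steps, the difference equals
$$(y-\tilde y)\prod_{m<k}(1-t_m\lambda_i),$$
and the modulus of the product tends to infinity by the ergodic theorem. Hence $y=\tilde y$ almost surely. This means that $y=\psi(s)$ for a measurable function $\psi$.

By stationarity,
$$\psi\big((1-t\lambda_j)s\big)=(1-t\lambda_i)\psi(s)-tb_{ij}s^2$$
for Lebesgue-almost every $(s,t)\in\mathbb R\times(0,\infty)$. The right side is affine in $t$. Thus, for almost every $s>0$, $\psi$ agrees almost everywhere on $(-\infty,s)$ with an affine function. It follows that $\psi$ agrees almost everywhere on $\mathbb R$ with one affine function. Comparing coefficients of $ts^2$ now gives $b_{ij}=0$. Since $i\neq j$, this contradicts Assumption 3.2 and proves the claim.

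Suppose that $\lambda_1<0$. The claim gives $\sum_j\mu_{1j}=1$, so the left side of (3.10) is positive for $i=1$. This is impossible, and $x^*$ is a local minimizer.

Next, (3.10) with $i=n$ gives $\mu_{nj}=0$ for $j<n$. By the claim, $\mu_{nj}$ is the whole mass of the $j$th axis. Hence only the $n$th axis carries mass. For $i<n$, (3.10) now reads $\mu_{in}U(\lambda_i/\lambda_n)=0$, so $\mu_{in}=0$. □

The rescaled iterates $z_k$ thus spend almost all their time near one line. The first theorem shows that the remaining iterations cover every direction.

**Theorem 1.** *Suppose that Assumptions 3.1–3.3 hold and $\sum_k\sqrt{T_k}=\infty$. Let $\mathcal K\subset\mathbb N$ be a deterministic set of positive lower density. From every starting point, almost surely:*

*(a) the iterates of Algorithm 2.1 converge to a local minimizer $x^*$, and $f_k-f(x^*)=O(T_k\ln k)$;*

*(b) every point of $\mathbb R^n$ is a cluster point of $\{(x_k-x^*)/T_k\}_{k\in\mathcal K}$, and every unit vector is a cluster point of $\{u_k\}_{k\in\mathcal K}$.*

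*Proof.* Part (a) follows from Lemmas 3.1–3.3 and 3.8. For (b), we work on $\Omega^*$ and fix $\bar w\in\mathbb Q^n$ and a rational $\varepsilon>0$. Let $G$ be the open set of states $(z,w)$ for which $z_n\ne0$, the coordinates $w_1,\dots,w_{n-1}$ are finite, and
$$\Big|\Big(1-\frac{\lambda_i}{\lambda_n}\Big)w_i-\frac{b_{in}z_n^2}{\lambda_n}-\bar w_i\Big|<\varepsilon\qquad(i<n).\tag{3.11}$$
Put $G_m=G\cap\{1/m<|z_n|<m\}$.

(1) *For every $X\in\mathcal A$, $P^{n+2}(X,G)>0$.* On $\mathcal A$, with $s=z_n$, a step with parameter $t$ acts by
$$s'=(1-t\lambda_n)s,\qquad w_i'=(1-t\lambda_i)w_i-tb_{in}s^2\quad(i<n).$$
We first regard these as polynomial maps, allowing $s=0$. Apply a parameter $t_0>0$ and then the parameter $1/\lambda_n$. This makes $s=0$. The resulting $w_i$ is a quadratic polynomial in $t_0$ with leading coefficient $-\lambda_nb_{in}z_n^2\ne0$. Choose $t_0$ so that all these values are nonzero.

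Now apply the $n$ parameters $1/\delta$ and $1/(\lambda_r+\delta\theta_r)$, $r<n$, where $\theta_r\in\mathbb R$ and $\delta>0$ is small. Since $s=0$, they multiply $w_i$ by a factor that tends, as $\delta\to0$, to
$$-\theta_i\prod_{r<n,\ r\ne i}(1-\lambda_i/\lambda_r).$$
The eigenvalues are distinct, so these limits can be chosen freely. We can therefore satisfy (3.11).

By continuity, (3.11) holds on an open set of parameter sequences. Remove the sequences in which some parameter equals $1/\lambda_n$. On the remaining nonempty open set, $s$ never vanishes, and the joint density of the parameters under (3.6) is positive. This proves (1).

(2) *For some $m$, the set $I_m=\{k:k+1\in\mathcal K,\ X_k\in G_m\}$ has positive lower density.* Otherwise, choose $M_m\uparrow\infty$ such that $I_m$ contains at most $M_m/m$ indices below $M_m$. Let $\mathcal K'=\{k\in\mathbb N:k+n+3\in\mathcal K\}$. Along a subsequence of $\{M_m\}$, we have $\nu_M^{\mathbb N}\to\nu$ and $\nu_M^{\mathcal K'}\to\nu'$, where $0\ne\nu'\le\nu$.

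By Lemma 3.8, $\nu'$ is concentrated on $\mathcal A$. Repeated use of Lemma 3.5 gives
$$\nu_M^{\mathcal K'+n+2}\to\nu'P^{n+2},$$
and this limit gives positive mass to $G$ by (1). However, the open sets $G_m$ increase to $G$, and the choice of $M_m$ forces the limit to give each of them mass zero. This contradiction proves (2).

(3) *The last coordinate is cancelled infinitely often.* Fix $m$. The event $\{k\in I_m\}$ belongs to $\mathcal F_k$. On this event, for $k$ beyond a deterministic index,
$$x_k=h_kz_{k,n}v_n+O(T_k),\qquad u_k=\operatorname{sign}(z_{k,n})v_n+O(h_k).$$
Define
$$\alpha_k^*=\frac{x_{k,n}-T_{k+1}\bar w_n}{u_{k,n}}=h_k\big(|z_{k,n}|+O(h_k)\big),\qquad E_k^*=\frac{e_k(\alpha_k^*)}{T_k}=\frac{\lambda_nz_{k,n}^2}2+o(1).$$
The variable $E_k^*$ lies in a fixed compact subset of $(0,\infty)$. With $\varepsilon'=\lambda_1\varepsilon/(16m)$, the event
$$C_k=\{k\in I_m,\ |E_k-E_k^*|\le\varepsilon'h_k\}$$
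therefore satisfies $\mathbb P(C_k|\mathcal F_k)\ge ch_k\mathbf 1_{\{k\in I_m\}}$. Apply the conditional Borel–Cantelli lemma for each of the countably many values of $m$. By (3.1), for the value given by (2), infinitely many $C_k$ occur.

Consider a large $k$ for which $C_k$ occurs. By (2.3),
$$|e_k(\alpha_k)-e_k(\alpha_k^*)|\le T_k(\varepsilon'h_k+T_kE_k)\le2\varepsilon'h_kT_k.$$
Both steps stay in a ball on which $\nabla^2f\succeq\frac12\lambda_1I$. Hence $e_k'(\alpha)\ge\lambda_1\alpha/2$ between them, and
$$|e_k(\alpha_k)-e_k(\alpha_k^*)|\ge\frac{\lambda_1}4\alpha_k^*|\alpha_k-\alpha_k^*|\ge\frac{\lambda_1h_k}{8m}|\alpha_k-\alpha_k^*|.$$
It follows that $|\alpha_k-\alpha_k^*|\le\varepsilon T_k$, and so $|w_{k+1,n}-\bar w_n|\le2\varepsilon$. Along these indices $t_k\to1/\lambda_n$. Thus (3.5) and (3.11) also give $|w_{k+1,i}-\bar w_i|\le2\varepsilon$ for $i<n$.

Since $k+1\in\mathcal K$, and $\bar w$ and $\varepsilon$ were arbitrary, the first assertion of (b) follows. Finally, if $w_k\to w\ne0$ along a subsequence, then $g_k/T_k\to Aw$. As $A$ is invertible, the second assertion follows. □

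**Theorem 2.** *Suppose that Assumptions 3.1–3.4 hold and $\sum_k\sqrt{T_k}=\infty$. From every starting point, the iterates of Algorithm 2.1, with or without Step 4, converge almost surely to the global minimizer $x^\circ$, and*
$$f(x_k)-f(x^\circ)=O(T_k\ln k)\qquad\text{almost surely}.$$

*Proof.* Let $x^*\ne x^\circ$ be a local minimizer, and write $x^\circ=x^*+R\theta$ with $R>0$ and $\|\theta\|=1$. Choose $\gamma>0$ and a bounded open interval $J\subset(0,\infty)$ containing $R$ such that
$$f(x^*+r\theta)\le f(x^*)-\gamma\qquad(r\in J).$$
The set $\mathcal K=\{k:\Delta_k\in J\}$ has positive lower density. By Theorem 1, almost surely on $\{x_k\to x^*\}$, we have $u_k\to-\theta$ along a subsequence of $\mathcal K$. Along that subsequence,
$$e_k(\Delta_k)=f(x_k-\Delta_ku_k)-f_k+\Delta_k\|g_k\|\le-\gamma+o(1).$$
The trial radius is therefore accepted infinitely often, which contradicts Lemma 3.3. Thus each of the finitely many nonglobal minimizers is the limit with probability zero, and Theorem 1(a) completes the proof. □

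**Remark 3.2.** The schedule $T_k=((k+3)\ln(k+3))^{-2}$ is admissible and gives $f(x_k)-f(x^\circ)=o(k^{-2})$ almost surely in every dimension. The random index from which this estimate applies is not bounded here.

**Remark 3.3.** There is also a version with a constant radius. Under the hypotheses of Theorem 1, let $\Delta_k=\Delta$, and suppose that Step 3 returns the largest $\alpha\le\Delta$ that passes the test. Then the limit $x^*$ almost surely minimizes $f$ over the ball of radius $\Delta$ around $x^*$. Indeed, a lower point at distance $R\le\Delta$ would give $e_k(R)<0$ infinitely often by Theorem 1(b), and hence $\alpha_k\ge R$ infinitely often.

## 4. Sharpness and counterexamples

We first show that the cooling condition is necessary for every objective in the class.

**Theorem 3.** *Under Assumptions 3.1–3.4, the following statements about the basic algorithm are equivalent:*

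*(a) $\sum_k\sqrt{T_k}=\infty$;*

*(b) from every starting point, $x_k$ converges almost surely to the global minimizer;*

*(c) from every starting point, $\liminf_k\|g_k\|=0$ almost surely.*

*Proof.* Theorem 2 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails. Then $\sum_k\sqrt{\eta_k}$ is almost surely finite. Its terms are independent, and each is arbitrarily small with positive probability. Hence the event $\{\sum_k\sqrt{\eta_k}<\delta\}$ has positive probability for every $\delta>0$.

Choose a ball $B$ around $x^\circ$ on which $\nabla^2f\succeq\mu I$ with $\mu>0$. Choose $\gamma>0$ such that $\{f\le f(x^\circ)+2\gamma\}\subset B$, and start from $x_0\ne x^\circ$ with $f_0\le f(x^\circ)+\gamma$. On the event above with $\delta^2\le\gamma$, the inequality $f_{k+1}\le f_k+\eta_k$, valid for every $k$, keeps all iterates in $B$. Hence
$$\tfrac12\mu\alpha_k^2\le e_k(\alpha_k)\le\eta_k,\qquad\sum_k\alpha_k\le\delta\sqrt{2/\mu}.$$
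For small $\delta$, the iterates stay in $B$ at distance at least $\|x_0-x^\circ\|/2$ from $x^\circ$. Thus (c) fails. □

**Example 4.1.** The condition $b_{ij}\ne0$ cannot be deleted from Theorem 2. Let $n\ge2$, and begin with a positive definite quadratic with simple eigenvalues. Let $\Pi$ be a hyperplane spanned by eigenvectors, oriented so that it contains the fixed vector used when $g_k=0$. Add a deep generic well supported away from $\Pi$. The gradient is still tangent to $\Pi$ at every point of $\Pi$. The basic algorithm started in $\Pi$ therefore never leaves it and never approaches the global minimizer.

Finally, some change to the method of [22] is unavoidable. That method draws $l_k\ge e^{-v}$ for a fixed $v$. It sets $R_0=f_0$ and takes $R_{k+1}$ to be a convex combination of $R_k$ and $f_{k+1}$. After a rejection, it backtracks along $d_k$ to a point with $f_{k+1}\le R_k$. Its analysis assumes $B_k\succeq mI$ with $m>0$.

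**Proposition 4.1.** *Let $\nabla f$ be $L$-Lipschitz, and let $x^*$ be a nondegenerate local minimizer. Consider the method of [22] with $B_k\succeq mI$ and any deterministic schedule $T_k\to0$. For every $\delta>0$, all runs that start close enough to $x^*$ remain within distance $\delta$ of $x^*$.*

*Proof.* Since $m_k(d_k)\le0$, we have $\|d_k\|\le2\|g_k\|/m$. Hence
$$\|x_{k+1}-x^*\|\le\Gamma\|x_k-x^*\|,\qquad\Gamma=1+2L/m.$$
Choose $K$ such that $vT_k<\tau$ for $k\ge K$. For these $k$, an accepted step has $r_k\ge\tau-vT_k>0$. Thus $f_{k+1}\le R_k$ and $R_{k+1}\le R_k$, whether or not the trial step is accepted. Consequently, for all $k$,
$$f_k-f(x^*)\le\max_{j\le K}f_j-f(x^*)\le\tfrac12L\Gamma^{2K}\|x_0-x^*\|^2.$$
We may assume that $f(x)-f(x^*)\ge c\|x-x^*\|^2$ whenever $\|x-x^*\|\le\Gamma\delta$. If $x_0$ is close enough to $x^*$, the last display excludes $\delta<\|x_k-x^*\|\le\Gamma\delta$. No step from the ball of radius $\delta$ can cross this shell, so the claim follows by induction. □

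## 5. Conclusions

One random number per iteration, used in a Metropolis test and the accompanying line search, is enough to make steepest descent rays explore all directions. For generic smooth coercive objectives, regular cooling and sweeping trial radii, as specified in Assumptions 3.1–3.4, the basic algorithm converges almost surely to the global minimizer from every starting point exactly when $\sum_k\sqrt{T_k}=\infty$.

The analysis gives no finite-time bound, and no numerical experiments are reported. The choice $\tau=1$ is used to obtain the explicit Gaussian law in Lemma 3.6. We have not determined whether the same cooling condition is sufficient for smaller thresholds, or whether the prescribed radii can be replaced by a ratio-based update.
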